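# One Eigenpair per Sweep: A Shuffled Single-Row Jacobi Method for Large Kernel Laplacians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gemignani's Jacobi-type iteration seeks the $m$-th eigenpair of a symmetric matrix by rotating against row $m$ only. We study it on dense normalized Laplacians of positive semidefinite kernels, with $m$ fixed and the size $n$ tending to infinity. The order of the rotations is drawn at random in each of the first $m$ sweeps and is then frozen. We assume that the data have a compactly supported, nondegenerate limit distribution whose first $m$ limiting eigenvalues are simple. Then, with probability tending to one, sweep $\ell$ produces the $\ell$-th eigenpair up to an error $o(1)$, for $\ell=1,\dots,m$. Afterwards the iteration converges linearly to the $m$-th eigenpair. The spectral radius of the linearized sweep tends to the root $\mu$ of $\mu\log(1/\mu)=\theta(1-\mu)$ in $[0,1)$, where $\theta=\lim(1-\lambda_{m+1})/(1-\lambda_m)$.

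**Key words.** Eigenvalue computation, Jacobi method, graph Laplacian, Fiedler vector, random ordering

**AMS subject classifications.** 65F15, 62L20, 05C50

## 1. Introduction

This paper deals with the computation of one of the smallest eigenvalues $\lambda_1\le\lambda_2\le\cdots$ of a large dense graph Laplacian, together with its eigenvector. The main instance is the Fiedler vector used in spectral clustering [8].

Gemignani [5] proposed to compute $\lambda_m$ by Jacobi rotations in the planes $(k,m)$ alone, so that a sweep costs $O(n^2)$ operations. He proved a linear rate when the scaled off-diagonal part has Frobenius norm at most $\min\{1/n,\gamma\}/11$, where $\gamma$ is the minimum relative gap. His motivating matrices, however, are normalized Laplacians of similarity graphs, for which this norm is at least $1$. His first order analysis describes them only once row $m$ has become small. Initially all their diagonal entries are close to $1$, far from the wanted eigenvalue. We therefore ask what the first sweeps compute, and how the method finds the index $m$.

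Three lines of earlier work are related to this question.

- On a Gram matrix, rotating one column against all the others amounts to a rank-one incremental SVD [4]. This resembles the stochastic iterations of [3, 9], and it can lock onto a wrong direction [1]. A multipass version for dominant subspaces is analyzed in [2].
- Rusu [13] gives another Jacobi-like method for a few extreme eigenpairs.
- Random orderings for Gauss–Seidel are studied in [10]. For matrices $(1+\alpha)I-\alpha\mathbf 1\mathbf 1^T$, it is shown in [6] by Perron–Frobenius theory that a fixed order beats continued reshuffling.

To our knowledge, none of these results bounds the number of single-row sweeps on a Laplacian.

We show that, with shuffled rotations and under hypotheses (H1)–(H3) below, *the method counts up to $m$*. As $n\to\infty$, the entry $(m,m)$ equals $\lambda_1+o(1)$ after one sweep, $\lambda_2+o(1)$ after two, and so on until sweep $m$. In particular the Fiedler vector appears in the second sweep, however small the fixed spectral gaps are. The later sweeps converge at an explicit rate independent of $n$. Hence, with probability tending to one, the quadratic total cost sought in [5] is attained. All statements refer to exact arithmetic.

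Section 2 introduces the matrices and collects some tools. Section 3 gives the algorithm and the two main theorems. Section 4 checks the hypotheses for concrete kernels, and Section 5 lists what remains open.

## 2. Motivating Example and Preliminaries

Let $\Phi$ be a continuous positive semidefinite kernel with positive values on a compact set $X\subset\mathbb R^{d_0}$. Write $\Phi(\mathbf x,\mathbf x')=\langle\varphi(\mathbf x),\varphi(\mathbf x')\rangle$, where $\varphi$ maps $X$ continuously into a separable Hilbert space $H$. Take points $\mathbf x_1,\dots,\mathbf x_n\in X$ whose empirical distribution converges weakly to some $P_0$. They need not be random.

Put $w_{i,j}=\Phi(\mathbf x_i,\mathbf x_j)$, with the diagonal either kept or set to zero. Both conventions occur in [5]. With $\deg_i=\sum_jw_{i,j}$ and $z_i=\varphi(\mathbf x_i)\sqrt{n/\deg_i}$, the normalized Laplacian is

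$$A=I-\frac1n\,(Z^*Z-\Delta),\qquad Z=[z_1,\dots,z_n]:\mathbb R^n\to H,\tag{2.1}$$

where $\Delta=0$ or $\Delta=\operatorname{diag}(|z_i|^2)$. Since $\deg_i/n-\int\Phi(\mathbf x_i,\cdot)\,dP_0\to0$ uniformly in $i$, the $z_i$ are bounded and have a compactly supported limit distribution.

The wine-quality matrix of [5] has this form. Its dominance indicators are reported there after two sweeps for $m=2$, and after three sweeps for $m=3$. Theorem 3.6 suggests that these counts are no accident.

**Standing assumptions.** We consider any sequence of matrices (2.1) such that $|z_i|\le R$, $\Delta$ is symmetric with $\|\Delta\|_2\le b$, and the empirical distribution of the $z_i$ converges weakly to a law $P$ with compact support $\mathcal K$. The operator $C=\int zz^*\,dP$ has eigenvalues $\kappa_1\ge\kappa_2\ge\dots\ge0$ and orthonormal eigenvectors $\psi_j$. It is injective on the closed span $H_0$ of $\mathcal K$. We fix $m$ and require:

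- **(H1)** $\kappa_1>\dots>\kappa_m>\kappa_{m+1}$.
- **(H2)** $P$ gives no mass to the hyperplanes $\psi_1^\perp,\dots,\psi_m^\perp$, nor to any subspace of dimension at most $2m-2$.
- **(H3)** Either $\Delta=0$ for all $n$, or $\mathcal K$ does not meet $\operatorname{span}(\psi_1,\dots,\psi_{m-1})$.

Let $v_j$ be a unit eigenvector of $A$ for $\lambda_j$, and let $\Pi_\ell$ be the orthogonal projector onto $\{\psi_1,\dots,\psi_{\ell-1}\}^\perp$. As in [5], $\operatorname{off}(A(m,:))$ is the Euclidean norm of the off-diagonal part of row $m$. We shall use three standard facts.

**Property 1** (compare [7]). Weak convergence gives $ZZ^*/n\to C$ in the Hilbert–Schmidt norm, so $\lambda_j\to1-\kappa_j$. Moreover, for $\ell\le m$ and unit vectors $q$,
$$Zq=\pm\sqrt{n\kappa_\ell}\,\psi_\ell+o(\sqrt n)\quad\Longrightarrow\quad q=\pm v_\ell+o(1).$$
Indeed, $v=Z^*\psi_\ell/\sqrt{n\kappa_\ell}$ satisfies $\|v\|\to1$, $|q^Tv|\to1$ and $Av=(1-\kappa_\ell)v+o(1)$.

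**Property 2.** Let $\zeta_1,\dots,\zeta_N$ be a uniformly random ordering of given vectors of norm at most $R'$. The means $C^{(k)}=k^{-1}\sum_{i\le k}\zeta_i\zeta_i^*$ form a reverse martingale, so Doob's inequality gives
$$\mathbb E\max_{K\le k\le N}\|C^{(k)}-C^{(N)}\|_{HS}^2\le 4R'^4/K.$$

**Property 3** (conditional Borel–Cantelli lemma). Let $X_k\ge0$ be uniformly bounded and adapted to a filtration $(\mathcal F_k)$. Almost surely, $\sum X_k$ converges if and only if $\sum\mathbb E[X_k\mid\mathcal F_{k-1}]$ does.

## 3. The Algorithm

> **Algorithm 1.** Apply a uniformly random symmetric permutation to $A$, and set $Q=I$. For $\ell=1,2,\dots$ perform the following sweep.
>
> 1. If $\ell\le m$, draw a new uniformly random ordering $\pi$ of $\{m+1,\dots,n\}$.
> 2. For $k=1,\dots,m-1$, annihilate $a_{k,m}$ by a rotation that leaves $a_{k,k}\le a_{m,m}$.
> 3. For $k>m$ in the order $\pi$, annihilate $a_{k,m}$ by a rotation that leaves $a_{m,m}\le a_{k,k}$.
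>
> Accumulate the rotations in $Q=[q_1,\dots,q_n]$.

**Remark 3.1.** These are the rotations of [5] with zero tolerance. Only the order differs: [5] sorts the diagonal once and then uses $k=n,\dots,m+1$ in step 3. If a $2\times2$ pivot block is a multiple of the identity, we leave it unchanged.

We call step 3 a *pass* and put $N=n-m$. The symbols $z_i$ and $v_j$ refer to the permuted matrix, and a superscript $(\ell)$ marks quantities after $\ell$ sweeps.

It is convenient to follow $S=Q^T(Z^*Z-\Delta)Q$. Let $\begin{bmatrix}\rho&p\\p&d\end{bmatrix}$ be its block on the indices $(m,k)$. The rotation is
$$q_m\leftarrow cq_m+sq_k,\qquad q_k\leftarrow cq_k-sq_m,\qquad c\ge0,$$
where $(c,s)$ is a unit eigenvector of the block. Its eigenvalue $\rho'$ is the smaller one in step 2 and the larger one in step 3. In both cases

$$s(\rho'-d)=cp,\qquad(\rho'-\rho)(\rho'-d)=p^2.\tag{3.1}$$

Put $y=Zq_m$, $u=y/|y|$ and $\zeta=Zq_k$. Then $\rho$, $p$, $d$ differ from $|y|^2$, $\langle y,\zeta\rangle$, $|\zeta|^2$ by at most $b$. Suppose that $\zeta$ is bounded, $|y|$ is large, and $\rho'$ is the larger eigenvalue. Then (3.1) gives $s/c=\langle u,\zeta\rangle/|y|+O(|y|^{-2})$, so the updated quantities satisfy

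$$\rho'-\rho=\langle u,\zeta\rangle^2+O(|y|^{-1}),\quad u'=u+O(|y|^{-2}),\quad\zeta'=\zeta-\langle u,\zeta\rangle u+O(|y|^{-1}).\tag{3.2}$$

For $k>m$ the entry $S_{k,k}$ never increases. Hence $|Zq_k|^2\le R^2+2b$ at all times.

**Remark 3.2.** Step 2 preserves $\operatorname{span}(q_1,\dots,q_m)$, and a pass replaces only one of these columns. After $\ell<m$ sweeps this span therefore contains a unit vector supported on the first $m$ coordinates, whose Rayleigh quotient is $1+O(1/n)$. So no choice of the orderings $\pi$ can bring $v_1,\dots,v_m$ into these columns in fewer than $m$ sweeps.

### 3.1. Convergence Analysis: the First $m$ Sweeps

The beginning of a pass is close to a process fed by an infinite independent stream. We need the following convergence statement for that process. The last step of its proof follows the idea of Pemantle [12] that noise prevents convergence to unstable points.

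**Lemma 3.3.** *Let $(\zeta_k,\delta_k)$, $k\ge1$, have a common compactly supported law on $H'\times\mathbb R$, where $H'$ is a Hilbert space. Let each pair be $\mathcal F_k$-measurable and independent of $\mathcal F_{k-1}$. Assume that:*

- *$C'=\mathbb E\,\zeta\zeta^*$ is injective, and its largest eigenvalue $\kappa$ is simple, with unit eigenvector $\psi$;*
- *$\langle\psi,\zeta\rangle\ne0$ almost surely;*
- *either $\delta\equiv0$, or $\zeta\neq0$ on the support.*

*Let $(y_k,\rho_k,c_k,s_k)$ be adapted, with $y_0\ne0$ and with $\rho_k-|y_k|^2$ bounded in modulus by a constant. Suppose that $y_k=c_ky_{k-1}+s_k\zeta_k$, where $(c_k,s_k)$, $c_k\ge0$, is a unit eigenvector for the larger eigenvalue $\rho_k$ of the block with entries*
$$\rho_{k-1},\qquad p_k=\langle y_{k-1},\zeta_k\rangle,\qquad d_k=|\zeta_k|^2-\delta_k.$$
*Then $\rho_k/k\to\kappa$ almost surely.*

*Proof.* By (3.1) we have $c_ks_kp_k\ge0$, so $|y_k|^2\ge c_k^2|y_{k-1}|^2+s_k^2|\zeta_k|^2>0$. Define
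$$u_k=\frac{y_k}{|y_k|},\quad\sigma_k=\langle u_k,C'u_k\rangle,\quad\gamma_k=\frac1{1+|y_k|^2},\quad f_k=\langle u_{k-1},\zeta_k\rangle,\quad\tau_k=\frac{s_k}{c_k|y_{k-1}|},$$
with $\tau_k=\infty$ if $c_k=0$. For finite $\tau_k$, the vector $u_k$ is the normalization of $u_{k-1}+\tau_k\zeta_k$. When $|y_{k-1}|$ exceeds a suitable constant, (3.1) gives

$$\tau_k=\gamma_{k-1}f_k\,(1+O(\gamma_{k-1})),\qquad\rho_k-\rho_{k-1}=f_k^2\,(1+O(\gamma_{k-1})).\tag{3.3}$$

*Step 1. Almost surely,*

$$\sum_k\left(\min\{\tau_k^2,1\}+\gamma_{k-1}^2f_k^2+\gamma_{k-1}^2\sigma_{k-1}\right)<\infty.\tag{3.4}$$

By Property 3 it suffices to treat the first two terms. The sequence $\rho_k$ is nondecreasing. If it is unbounded, both terms are $O(1/\rho_{k-1}-1/\rho_k)$ for large $k$, by (3.3).

If it is bounded, (3.1) gives $\sum p_k^2<\infty$. Property 3, applied to the variables $p_k^2\mathbf 1\{\rho_{k-1}\le j\}$ for each integer $j$, gives $\sum\langle y_k,C'y_k\rangle<\infty$. Since $s_k\zeta_k=y_k-c_ky_{k-1}$, it follows that $\sum s_k^2\langle\zeta_k,C'\zeta_k\rangle<\infty$. There are now two cases.

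- If $\zeta\ne0$ on the support, then $\langle\zeta,C'\zeta\rangle$ is bounded away from zero by compactness.
- If $\delta\equiv0$, then $\rho_1\ge|\zeta_1|^2>0$, and the same holds on the part of the support where $|\zeta|^2\ge\rho_1/2$. At the remaining steps, (3.1) gives $|s_k|\le2|p_k|/\rho_1$.

In either case $\sum s_k^2<\infty$. Hence $\inf|y_k|>0$, and (3.4) follows.

*Step 2. Almost surely, $\liminf\sigma_k>0$.* Let $J$ be the spectral projector of $C'$ for an interval $[\epsilon,\infty)$. Put $X_k=|Ju_k|^2$ and $h_k=\langle(J-X_{k-1}I)u_{k-1},\zeta_k\rangle$. Uniformly in $J$,

$$X_k-X_{k-1}=2\gamma_{k-1}f_kh_k+O\!\left(\min\{\tau_k^2,1\}+\gamma_{k-1}^2(f_k^2+h_k^2)\right).\tag{3.5}$$

This is trivial unless $\tau_k$ is small, in which case the left side is $2\tau_kh_k+O(\tau_k^2)$. For large $|y_{k-1}|$ we then use (3.3). Otherwise $\gamma_{k-1}$ is bounded below, and both first order terms are absorbed by the remainder.

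Since $J$ commutes with $C'$, we have $\mathbb E[h_k^2\mid\mathcal F_{k-1}]\le\sigma_{k-1}$. Dropping the index $k-1$, we also have

$$\mathbb E[f_kh_k\mid\mathcal F_{k-1}]=(1-X)\langle Ju,C'Ju\rangle-X\langle(I-J)u,C'(I-J)u\rangle\ge0.\tag{3.6}$$

Given $K$, injectivity lets us choose an $\mathcal F_K$-measurable $\epsilon>0$ with $X_K\ge3/4$. The conditional variance of $\gamma_{k-1}f_kh_k$ and the conditional mean of $\gamma_{k-1}^2h_k^2$ are $O(\gamma_{k-1}^2\sigma_{k-1})$. Stop the process just before the predictable sum $\sum_{k>K}\gamma_{k-1}^2\sigma_{k-1}$ exceeds a small number $\beta$. By the inequalities of Doob and Markov, the martingale part and the $h_k^2$ terms of (3.5) accumulate to less than $1/4$, except with probability $O(\beta)$.

By (3.4), with probability tending to one as $K\to\infty$, the stop never occurs and the other remainders sum to less than $1/4$. As $\beta$ is arbitrary, $\mathbb P(\inf_{k\ge K}X_k\ge1/4)\to1$. Since $\sigma_k\ge\epsilon X_k$, the claim follows.

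In view of (3.4), this forces $\rho_k\to\infty$. Then (3.3) and the martingale law of large numbers give

$$\frac{\rho_k}k-\frac1k\sum_{j<k}\sigma_j\to0.\tag{3.7}$$

In particular, $k\gamma_k$ is almost surely bounded above and away from zero.

*Step 3. The overlap $w_k=\langle u_k,\psi\rangle$ satisfies $w_k^2\to1$.* Take $J=\psi\psi^*$, so that $X_k=w_k^2$. The quantity (3.6) is now at least $(\kappa-\kappa')X(1-X)$, where $\kappa'$ is the second eigenvalue of $C'$. The martingale part and the remainders of (3.5) have convergent sums. So $X_k$ converges, and $\sum\gamma_kX_k(1-X_k)<\infty$. The limit is therefore $0$ or $1$.

To exclude $0$, use (3.3) to write, for small $\gamma_k$,
$$w_{k+1}=\bigl(1+\gamma_k(\kappa-\sigma_k)\bigr)w_k+\gamma_k\xi_{k+1}+O(\gamma_k^2).$$
Here $\xi_{k+1}=f_{k+1}\langle\psi,\zeta_{k+1}\rangle+O(w_k)$ is a bounded martingale difference. For every $t>0$,
$$\mathbb E[\xi_{k+1}^2\mid\mathcal F_k]\ge t^2\Bigl(\sigma_k-\sup|\zeta|^2\cdot\mathbb P(|\langle\psi,\zeta\rangle|<t)\Bigr)-O(|w_k|).$$
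Fix an integer $\Lambda$. Choosing first $t$ and then $\omega\in(0,1/2]$ small, we make this variance bounded away from zero whenever $\sigma_k\ge1/\Lambda$ and $|w_k|\le\omega$. Let $\mathcal T_K$ be the first $k\ge K$ at which one of the conditions
$$1/\Lambda\le k\gamma_k\le\Lambda,\qquad\sigma_k\ge1/\Lambda,\qquad|w_k|\le\omega$$
fails. Set
$$\beta_k=\prod_{j=K}^k\bigl(1+\gamma_j(\kappa-\sigma_j)\bigr)^{-1},\qquad M=\sum_{K\le k<\mathcal T_K}\beta_k\gamma_k\xi_{k+1}.$$
On $\{\mathcal T_K=\infty\}$ we have $\beta_k\to0$, and hence $M=-w_K+O(1/K)$.

Condition on $\mathcal F_K$, and suppose that $\chi=\mathbb P(\mathcal T_K<\infty)\le1/2$. We have $\mathbb EM=0$ and, by Burkholder's inequality, $\mathbb EM^4=O(K^{-2})$. Hence $w_K=O(K^{-1/2})$. The terms with $k\le2K$ give $\mathbb EM^2\ge c_0/K$ for some $c_0>0$. By the Cauchy–Schwarz inequality,
$$c_0/K\le\mathbb E(M+w_K)^2\le O(K^{-2})+O(\sqrt\chi/K).$$
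So there is $\chi_0>0$ such that $\mathbb P(\mathcal T_K=\infty\mid\mathcal F_K)\le1-\chi_0$ for all large $K$. Since $\{\mathcal T_{K_0}=\infty\}\subset\{\mathcal T_K=\infty\}$ for $K\ge K_0$, Lévy's zero–one law gives $\mathbb P(\mathcal T_{K_0}=\infty)=0$.

As $\Lambda$ and $K_0$ vary, these events cover $\{w_k\to0\}$ up to a null set. Thus $w_k^2\to1$ and $\sigma_k\to\kappa$, and (3.7) completes the proof. ∎

The rest of a pass is controlled by a deterministic estimate. From now on $\zeta_1,\dots,\zeta_N$ are the vectors $Zq_k$, $k>m$, at the start of a pass, listed in the order of visit. We write $y_i$, $u_i$, $\rho_i$ for the values of $y$, $u$, $\rho$ after $i$ rotations, and we assume $|y_0|,|\zeta_i|\le R'$.

**Lemma 3.4.** *Let $C'$ be compact and positive semidefinite, with eigenvalues $\kappa>\kappa'\ge\cdots$ and leading unit eigenvector $\psi$. For $0<\epsilon<(\kappa-\kappa')/4$ there are $\eta>0$ and $K_0$ with the following property. If $K\ge K_0$, $\rho_K\ge(\kappa-\epsilon)K$, and $\|C^{(k)}-C'\|\le\eta$ for $K\le k\le N$, then*
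$$y_k=\pm\sqrt{\kappa k}\,\psi+O(\sqrt{\epsilon k}),\qquad K\le k\le N.$$
*The implied constant depends only on $R',b,\kappa,\kappa'$.*

*Proof.* A rotation preserves $yy^*+\zeta\zeta^*$. So for $k\ge K\ge R'^2/\eta$,
$$y_ky_k^*\preceq y_0y_0^*+kC^{(k)}\preceq k(C'+2\eta I),$$
and therefore

$$\langle u_k,(C'+2\eta I)^{-1}u_k\rangle\le k/|y_k|^2.\tag{3.8}$$

Let $\alpha=\kappa+2\eta$ and $\alpha'=\kappa'+2\eta$. Every spectral value $t$ of $C'+2\eta I$ satisfies $(t-\alpha)(t-\alpha')\ge0$, that is, $t\ge\alpha+\alpha'-\alpha\alpha'/t$. Put $r_k=\rho_k/k$. If $r_k\in[\kappa-2\epsilon,\kappa-\epsilon]$, then (3.8) yields

$$\langle u_k,C'u_k\rangle\ge r_k+\frac{(\kappa-r_k)(r_k-\kappa')}{r_k}-O(\eta+k^{-1}),\tag{3.9}$$

and the fraction is at least $\epsilon(\kappa-\kappa')/(2\kappa)$.

Suppose $r_k\ge\kappa-2\epsilon$, and let $k'=\lceil(1+h)k\rceil$ with $h$ small. Since $\rho_i$ is nondecreasing, $r_i\ge r_k-\epsilon$ for $k\le i\le\min\{k',N\}$. We claim that $r_{k'}\ge\kappa-2\epsilon$ if $k'\le N$. This is clear if $r_k\ge\kappa-\epsilon$. Otherwise (3.2) gives $u_i=u_k+O(h)$ for $k\le i<k'$, and
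$$\frac{\rho_{k'}-\rho_k}{k'-k}=\langle u_k,C'u_k\rangle+O(h+\eta/h+k^{-1/2}).$$
Choose $h$, then $\eta$, then $1/K_0$ small enough. By (3.9) the right side is at least $r_k$, so $r_{k'}\ge r_k$.

By induction, $r_k\ge\kappa-3\epsilon$ for all $K\le k\le N$. With $w=\langle u_k,\psi\rangle$, inequality (3.8) gives $w^2/\alpha+(1-w^2)/\alpha'\le k/|y_k|^2$. Hence $|y_k|^2/k=\kappa+O(\epsilon)$ and $1-w^2=O(\epsilon)$. ∎

Together, the two lemmas show that a pass extracts the leading remaining eigenvector and deflates it from the trailing columns.

**Lemma 3.5.** *Let $\ell\le m$, and let $\mathcal Y$ be a compact subset of $\Pi_\ell H_0\setminus\{0\}$. For each $n$ take a deterministic starting state, such that*
$$\operatorname{dist}(\Pi_\ell y_0,\mathcal Y)\to0,\qquad\frac1n\sum_{k>m}|Zq_k-\Pi_\ell z_k|^2\to0.$$
*After a pass in uniformly random order we have, in probability,*
$$Zq_m=\pm\sqrt{n\kappa_\ell}\,\psi_\ell+o(\sqrt n),\qquad\frac1n\sum_{k>m}|Zq_k-\Pi_{\ell+1}z_k|^2\to0.$$

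*Proof.* It suffices to prove the claim along a subsequence of any given subsequence. Let $\delta_i=q_k^T\Delta q_k$, where $k$ is the $i$-th index visited. By tightness, we may assume that $y_0$, $\rho_0$ and the empirical law of the pairs $(\zeta_i,\delta_i)$ converge, and that the process $(\zeta_i,\delta_i,c_i,s_i)_{i\ge1}$ converges in law.

Given the past, the $i$-th pair is uniform among the $N-i+1$ unused ones. In the limit it is therefore independent of the past, and $\zeta_i$ is distributed as $\Pi_\ell z$ with $z\sim P$. By Bessel's inequality, the term $q_m^T\Delta q_k$ in the $i$-th pivot has conditional mean square at most $b^2/(N-i+1)$, so it vanishes in the limit. Being a unit eigenvector for the larger eigenvalue is a closed condition. Finally, $|(I-\Pi_\ell)y_i|\le R'$ in the limit.

Thus the limit of $(\Pi_\ell y_i,\rho_i)$ satisfies Lemma 3.3 on $H'=\Pi_\ell H_0$, with $C'=C\Pi_\ell$. Its three assumptions follow from (H1), (H2) and (H3). Consequently, for each $\epsilon>0$,
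$$\lim_{K\to\infty}\liminf_{n}\mathbb P\bigl(\rho_K>(\kappa_\ell-\epsilon)K\bigr)=1.$$
Since $C^{(N)}\to C'$, Property 2 shows that for large $K$ all hypotheses of Lemma 3.4 hold with probability arbitrarily close to one.

In that case $y_N=\pm\sqrt{\kappa_\ell N}\,\psi_\ell+O(\sqrt{\epsilon N})$. By (3.2), every $\zeta_i$ with $i>K$ is replaced by $\zeta_i-\langle\psi_\ell,\zeta_i\rangle\psi_\ell+O(\sqrt\epsilon+K^{-1/2})$. The first $K$ vectors stay bounded. Let $n\to\infty$, then $K\to\infty$, then $\epsilon\to0$. ∎

**Theorem 3.6.** *Let $m$ be fixed, and let the standing assumptions, including (H1)–(H3), hold. For each $\ell=1,\dots,m$, the iterates of Algorithm 1 satisfy, in probability as $n\to\infty$,*
$$a_{m,m}^{(\ell)}=\lambda_\ell+o(1),\qquad\operatorname{off}(A^{(\ell)}(m,:))=o(1),\qquad q_m^{(\ell)}=\pm v_\ell+o(1).$$
*Moreover $q_j^{(\ell)}=\pm v_j+o(1)$ for $j<\ell$, and*

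$$\frac1n\sum_{k>m}|Zq_k^{(\ell)}-\Pi_{\ell+1}z_k|^2=o(1).\tag{3.10}$$

*Proof.* We show by induction that the following hold in probability just before the $\ell$-th pass.

- (a) $Zq_j=\pm\sqrt{n\kappa_j}\,\psi_j+o(\sqrt n)$ for $j<\ell$.
- (b) $n^{-1}\sum_{k>m}|Zq_k-\Pi_\ell z_k|^2=o(1)$.
- (c) $\sum_{j=\ell}^m|Zq_j|^2\le mR^2+o(1)$, and $\Pi_\ell Z[q_\ell,\dots,q_m]=\Pi_\ell[z_1,\dots,z_m]U+o(1)$ for some $U$ with orthonormal columns.

For $\ell=1$ this is clear. Assume it for some $\ell\le m$.

Because of the initial permutation, $(z_1,\dots,z_m)$ converges in law to $P^{\otimes m}$. By (H2), the limit vectors together with $\psi_1,\dots,\psi_{m-1}$ are almost surely linearly independent. So the smallest singular value of $\Pi_\ell[z_1,\dots,z_m]$ is bounded away from zero in probability. By (c), outside an event of arbitrarily small probability, $\Pi_\ell Zq_m$ lies within $o(1)$ of a fixed compact subset of $\Pi_\ell H_0\setminus\{0\}$.

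The new ordering is independent of the current state. Since Lemma 3.5 holds for every admissible sequence of states, we may apply it conditionally. It gives (3.10), and with (a) and Property 1 it gives the other assertions for sweep $\ell$.

Now let $\ell<m$, and follow step 2 of the next sweep.

- For $k<\ell$, the pivot block of $S/n$ is $\operatorname{diag}(\kappa_\ell,\kappa_k)+o(1)$. Position $m$ keeps the smaller eigenvalue, so the rotation tends to the identity.
- For $k=\ell$, the vector $\zeta=Zq_\ell$ is bounded, and position $\ell$ receives the larger eigenvalue. By (3.2), the new $Zq_\ell$ is $\pm\sqrt{n\kappa_\ell}\,\psi_\ell+o(\sqrt n)$, and the new $Zq_m$ is $\pm(\zeta-\langle\psi_\ell,\zeta\rangle\psi_\ell)+o(1)$.
- The remaining rotations mix $q_{\ell+1},\dots,q_m$ orthogonally.

This gives (a) and (c) for $\ell+1$, while (b) is (3.10). ∎

By Remark 3.2, the count of $m$ sweeps for obtaining $v_1,\dots,v_m$ is optimal. The theorem also shows that a small residual before sweep $m$ is misleading, since it belongs to a lower eigenvalue.

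### 3.2. Convergence Analysis: the Later Sweeps

We first give a form of the first order analysis of [5] with remainders independent of $n$. For the current matrix $T=S/n$, number the indices other than $m$ in their order of visit. In this subsection $\rho=T_{m,m}$, $x$ is the off-diagonal part of column $m$, and $B$ is the complementary principal block. Let $L$ be the strictly lower triangular part of $B$, and put
$$D=\rho I-\operatorname{diag}(B),\qquad\Gamma=L^T(D-L)^{-1}.$$
The matrix $\Gamma$ is similar to the Gauss–Seidel iteration matrix of $\rho I-B$.

**Lemma 3.7.** *Suppose that $\|L\|_F\le F$, that the first $m-1$ diagonal entries of $D$ are at most $-g<0$, and that the others are at least $g$. Then $\|(D-L)^{-1}\|_2=O(1)$. If $\|x\|$ is small enough, one sweep gives*
$$x'=\Gamma x+O(\|x\|^3),\qquad|\rho'-\rho|+\|B'-B\|_F=O(\|x\|^2).$$
*All constants depend only on $F$ and $g$.*

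*Proof.* Let nonnegative vectors satisfy $v\le w+\beta|L|v$ entrywise. The sums $V_k=\sum_{j\le k}v_j^2$ obey $V_k\le2\|w\|^2+2\beta^2\sum_{j\le k}\|L(j,:)\|^2V_{j-1}$. Gronwall's inequality gives $\|v\|^2\le2e^{2\beta^2F^2}\|w\|^2$. This bounds $(D-L)^{-1}$. It also shows that the solution of $\bar x=|x|+(2/g)|L|\bar x$ has norm $O(\|x\|)$.

Rotation $j$ sets $x_j$ to zero, and for $k\ne j$ it maps
$$(x_k,\,b_{k,j})\mapsto(c_jx_k+s_jb_{k,j},\ c_jb_{k,j}-s_jx_k).$$
For $k>j$, the entry $b_{k,j}$ used here still has its initial value.

We claim that $|s_k|\le2\bar x_k/g$, and that rotation $k$ moves $\rho$ by at most $2\bar x_k^2/g$. Assume this for all $j<k$. Up to rotation $k$, the $k$-th entry of the column is then at most $\bar x_k$ in modulus, and $\rho$ has moved by at most $2\|\bar x\|^2/g\le g/2$. So the pivot block is correctly ordered, with gap at least $g/2$, and the rotation can only widen this gap. The claim now follows from (3.1).

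In particular, every product of the cosines is $1-O(\|x\|^2)$. For the vector $s=(s_k)$, the first identity of (3.1) therefore reads $(D-L)s=x+O(\|x\|^3)$.

Let $\tilde L$ collect the entries $b_{k,j}$, $k>j$, just after rotation $j$. Then $\|\tilde L-L\|_F=O(\|x\|^2)$ and
$$x_j'=\sum_{k>j}s_k\tilde L_{k,j}\prod_{i>k}c_i .$$
Hence $x'=L^Ts+O(\|x\|^3)$.

After rotation $j$, the $j$-th entry of the column stays below $(|\tilde L|^T|s|)_j$ in modulus. So the second update of the entries $b_{k,j}$ is also $O(\|x\|^2)$ in the Frobenius norm. The changes of the $b_{k,k}$ are opposite to those of $\rho$. ∎

The function $\mu\mapsto\mu\log(1/\mu)/(1-\mu)$ is an increasing bijection of $[0,1)$ onto itself. We denote its inverse by $\mu(\theta)$.

**Lemma 3.8.** *Let $L_0$ be the strictly lower triangular part of the Gram matrix of the vectors $n^{-1/2}\Pi_{m+1}z_k$, $k>m$, listed in uniformly random order. Put $\Gamma_0=L_0^T(\kappa_mI-L_0)^{-1}$. There is a Hilbert–Schmidt operator $\Gamma_\infty$ with spectral radius $\mu(\kappa_{m+1}/\kappa_m)$ such that, in probability,*
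$$\|\Gamma_0^p\|_F\to\|\Gamma_\infty^p\|_{HS}\quad(p\ge1),\qquad\operatorname{tr}\Gamma_0^p\to\operatorname{tr}\Gamma_\infty^p\quad(p\ge2).$$

*Proof.* Let $(Vf)(t)=\int_0^tf$ on $L^2[0,1]$, and put $C''=C\Pi_{m+1}$. Denote the ordered vectors $\Pi_{m+1}z_k$ by $\zeta_i$. A product of $r\ge2$ factors, each equal to $L_0$ or $L_0^T$, has trace
$$n^{-r}\sum\langle\zeta_{i_1},\zeta_{i_2}\rangle\langle\zeta_{i_2},\zeta_{i_3}\rangle\cdots\langle\zeta_{i_r},\zeta_{i_1}\rangle,$$
where each factor imposes one inequality between consecutive indices.

The summands are bounded, and any fixed number of distinct $\zeta_i$ are asymptotically independent. So the variance tends to zero. The mean tends to $\operatorname{tr}(C'')^r$ times the volume of the corresponding region of $[0,1]^r$. This limit is the trace of the same product formed from $V\otimes C''$ and its adjoint.

The entries of $L_0$ are at most $R^2/n$ in modulus, so $\|L_0^r\|_F\le R^{2r}/(r-1)!$. The same bound holds for $V\otimes C''$. The Neumann series thus converge uniformly in $n$, and the stated limits hold with
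$$\Gamma_\infty=\bigoplus_{j>m}\theta_jV^*(I-\theta_jV)^{-1},\qquad\theta_j=\kappa_j/\kappa_m.$$

For $0<\theta<1$, the summand is similar to $G=(I-\theta V)^{-1}\theta V^*$, which has a bounded nonnegative kernel. With $\mu=\mu(\theta)$ and $f(t)=\mu^t$, integration gives
$$\theta V^*f=\frac{\mu(\mu^t-\mu)}{1-\mu}=\mu(I-\theta V)f.$$
So $Gf=\mu f$. Since $\mu\le f\le1$ and $G$ maps $L^2$ into $L^\infty$, we get $\|G^p\|=O(\mu^p)$. Hence $G$ has spectral radius $\mu(\theta)$. The norms of the summands tend to zero, and the largest spectral radius occurs for $j=m+1$. ∎

**Theorem 3.9.** *Under the assumptions of Theorem 3.6, let $\mu=\mu(\kappa_{m+1}/\kappa_m)$, and fix $\nu\in(\mu,1)$ and $\epsilon>0$. With probability tending to one, the sequence $A^{(\ell)}$ converges and, for all $\ell\ge m$,*
$$\operatorname{off}(A^{(\ell)}(m,:))\le\epsilon\,\nu^{\ell-m},\qquad\min_\pm\|q_m^{(\ell)}\pm v_m\|\le\epsilon\,\nu^{\ell-m},\qquad|a^{(\ell)}_{m,m}-\lambda_m|\le\epsilon\,\nu^{2(\ell-m)}.$$
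*The spectral radius of $\Gamma$ at the limit matrix tends to $\mu$ in probability.*

*Proof.* Consider the state after sweep $m$. By Theorem 3.6, the first $m$ columns of $T$ are $\kappa_je_j+o(1)$. The other diagonal entries are $O(1/n)$. Using (3.10) and $\|\Delta/n\|_F\le b/\sqrt n$, we obtain in probability
$$\|x\|\to0,\qquad\|L-(0\oplus L_0)\|_F\to0,$$
$$\bigl\|D-\operatorname{diag}(\kappa_m-\kappa_1,\dots,\kappa_m-\kappa_{m-1},\kappa_m,\dots,\kappa_m)\bigr\|_2\to0.$$
So Lemma 3.7 applies with fixed $F$ and $g$. By its bound on the inverse, $\Gamma$ is Lipschitz, in the Frobenius norm, with respect to $L$ and $D$ in the norms just used. In particular $\|\Gamma-(0\oplus\Gamma_0)\|_F\to0$.

Choose $p$ with $\|\Gamma_\infty^p\|_{HS}<\nu^p$. By Lemmas 3.7 and 3.8 there is a fixed $\epsilon_0>0$ for which the following holds with probability tending to one. Each group of $p$ sweeps multiplies $\|x\|$ by at most $\nu^p$, as long as $\|x\|\le\epsilon_0$ and $(\rho,B)$ has moved by at most $\epsilon_0$ since sweep $m$.

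While this contraction holds, the total movement is $O(\|x^{(m)}\|^2)=o(1)$. By induction it holds forever. Hence $\|x^{(\ell)}\|=O(\nu^{\ell-m}\|x^{(m)}\|)$, and $A^{(\ell)}$ converges. The entry $a_{m,m}^{(\ell)}$ stays within $o(1)$ of $\lambda_m$, which is separated from the other eigenvalues by a fixed gap. The standard residual bounds [11, Ch. 11] then give errors $O(\|x^{(\ell)}\|)$ for the eigenvector and $O(\|x^{(\ell)}\|^2)$ for the eigenvalue.

At the limit matrix we still have $\|\Gamma-(0\oplus\Gamma_0)\|_F\to0$. Its spectral radius $\varrho$ satisfies, for $p\ge3$,
$$\varrho^p\le\|\Gamma^p\|_F,\qquad|\operatorname{tr}\Gamma^p|\le\varrho^{p-2}\|\Gamma\|_F^2.$$
The first inequality and Lemma 3.8 give $\varrho\le\mu+o(1)$.

Suppose $\mu>0$, and let $\mu_i$ be the eigenvalues of $\Gamma_\infty$. By Lidskii's theorem,
$$\sum_{p\ge2}t^p\operatorname{tr}\Gamma_\infty^p=\sum_i\frac{\mu_i^2t^2}{1-\mu_it}.$$
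The right side has a pole at $t=1/\mu$, so $\limsup_p|\operatorname{tr}\Gamma_\infty^p|^{1/p}=\mu$. The second inequality then gives $\varrho\ge\mu-o(1)$. ∎

## 4. Examples

We return to the Laplacians of Section 2 and assume that $P_0$ has a density. Then $P$ is the law of a positive multiple $z(\mathbf x)$ of $\varphi(\mathbf x)$, with $\mathbf x\sim P_0$.

1. **Gaussian weights.** Let $\Phi(\mathbf x,\mathbf x')=\exp(-\|\mathbf x-\mathbf x'\|^2/(2\sigma^2))$, as in [8], with either diagonal convention. For $\ell\le m$, the function $\langle\psi_\ell,\varphi(\cdot)\rangle$ is real analytic and nonzero, so its zero set is null.

   The Fourier transform of the Gaussian has no zeros, so $\int\varphi\,d\vartheta\ne0$ for every nonzero finite signed measure $\vartheta$. Hence the vectors $\varphi(\mathbf x)$ are linearly independent, and finite-dimensional subspaces have no mass. Each $\psi_j=C\psi_j/\kappa_j$ is the integral of $\varphi$ against an absolutely continuous measure, so no $z(\mathbf x)$ lies in $\operatorname{span}(\psi_1,\dots,\psi_{m-1})$.

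   Thus (H2) and (H3) hold, and only the gap condition (H1) has to be assumed.

2. **Inner product weights.** Let $\Phi(\mathbf x,\mathbf x')=\mathbf x^T\mathbf x'$ with the diagonal kept, as in the leukemia example of [5]. Suppose that $X$ lies in the open positive orthant and $d_0\ge2m-1$. Proper subspaces have no mass and $\Delta=0$, so again only (H1) is needed.

3. **Exponential weights.** The kernel $\exp(-\|\mathbf x-\mathbf x'\|/(2\sigma^2))$ of the wine-quality example also has a positive Fourier transform. The argument of item 1 gives (H3) and the subspace condition in (H2). The hyperplane condition in (H2) must be assumed, together with (H1).

In each case, with probability tending to one, $m+\lceil\log(1/\varepsilon)/\log(1/\nu)\rceil$ sweeps reach any accuracy $\varepsilon<1$. The following values come from the closed form for $\theta$ in terms of $\mu$.

| $\theta=\kappa_{m+1}/\kappa_m$ | 0.047 | 0.256 | 0.462 | 0.693 | 0.948 |
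|---|---|---|---|---|---|
| $\mu(\theta)$ | 0.01 | 0.1 | 0.25 | 0.5 | 0.9 |

The inequalities $1-\mu<\log(1/\mu)<(1-\mu)/\sqrt\mu$ give $\theta^2<\mu(\theta)<\theta$ for $0<\theta<1$. So a linearized sweep gains more than one step, and less than two steps, of $m$-dimensional subspace iteration on $I-A$. We do not claim an advantage over Krylov methods.

## 5. Conclusion and Future Work

On large kernel Laplacians satisfying (H1)–(H3), the shuffled single-row Jacobi method carries out its own deflation. Each of the first $m$ passes extracts the next eigenvector, and the rotations with $k<m$ store the first $m-1$ of them. From sweep $m$ on, the iteration converges linearly to the wanted eigenpair, and the limiting rate of the linearized sweep depends on one eigenvalue ratio only.

The results are asymptotic and give no explicit threshold for $n$. The proof uses a new ordering in each of the first $m$ sweeps, so it does not cover the fixed ordering of [5]. We expect one initial shuffle to suffice, but have not proved this for $m\ge2$. Indefinite kernels and sparse graphs also remain open.
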